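# Routing by Confidence: A Short Proof of the PROTECTOR Trade-off Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The PROTECTOR defense of Maini, Chen, Li and Song guesses the type of an adversarial perturbation and passes the input to a predictor specialized to that type. Their main theorem concerns a Gaussian task with $d\ge100$ weak features and signal-to-noise ratio $\alpha/\sigma\ge10$. It asserts that a suitable perturbation classifier keeps the pipeline 99% accurate against white-box $\ell_1$ and $\ell_\infty$ attacks of radii $\alpha+2\sigma$ and $(\alpha+2\sigma)/\sqrt d$. We prove this with a sign comparison, Hölder's inequality and one Gaussian tail bound. The data, predictors, radii and parameter range are unchanged, and the error bound improves from $10^{-2}$ to $5\cdot10^{-6}$. Our perturbation classifier differs from theirs: it selects the more confident predictor. Some change is necessary, since the rule in the original proof has error above 3% at $\alpha=10\sigma$, $d=100$.

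## 1 INTRODUCTION

A model that resists one type of perturbation may fail against another. Maini et al. [2022] therefore keep one predictor for each type and let a *perturbation classifier* choose among them. An adversary may then try to send its input to the wrong predictor and fool that predictor at the same time. Their main theoretical result, Theorem 2, says that on a Gaussian task these two goals conflict.

The original proof exhibits a perturbation classifier that tests whether one coordinate lies in a band. It bounds the robust error of each predictor, conditions the pipeline's error on the routing decision, and examines the adversary's options separately for each norm.

None of these steps is needed if each input goes to the predictor whose score is larger in absolute value. That score has the sign of the sum of the two scores whenever the sum is nonzero. An attack on the pipeline must therefore defeat a single linear function.

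Our contributions, all for the Gaussian task of Section 3.1 with $d\ge100$ and $\alpha\ge10\sigma$, are as follows.

- We prove the trade-off theorem with error below $5\cdot10^{-6}$, even when the adversary picks its norm after seeing the input (Theorem 2). The whole proof is Appendix B, and it uses no other theorem of either paper.
- We check that our rule is a perturbation classifier in the intended sense. Without knowing the label, it identifies the optimal $\ell_1$ and $\ell_\infty$ attacks on the standard classifier with error below $10^{-5}$ (Theorem 1).
- We determine the robust error of the original band rule to within $10^{-3}$. It misses the 1% target on part of the parameter range, and deleting one term repairs it (Proposition 3).

The source also states a separability bound of $10^{-24}$, which the trade-off theorem does not need. That constant is incorrect for $\alpha/\sigma$ near 10. Appendix A gives the exact value.

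## 2 RELATED WORK

**Multiple perturbation types.** The closest work is Maini et al. [2022]. We take the model from their Appendix A and the formulation of the trade-off theorem from their Appendix C, which argues through the existence of a suitable perturbation classifier. We know of no other proof of it. A note in their Appendix C.4 remarks, without proof, that a single model can also resist both attacks. Our argument turns such a model into a pipeline of the required form. The task descends from that of Tsipras et al. [2019], on which Tramèr and Boneh [2019] showed that $\ell_1$ and $\ell_\infty$ robustness are incompatible when the radii are twice the corresponding feature magnitudes.

**Robust linear classifiers.** Bounding an attack on a linear score by a dual norm is standard [Goodfellow et al., 2015]. Bhagoji et al. [2019] use this calculation in finding the optimal robust error for two Gaussians, and the last two steps of Appendix B are an instance of it. Tramèr and Boneh [2019] and Croce and Hein [2020] observe that, for linear classifiers, robustness to a union of balls extends to its convex hull.

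**Combining classifiers.** Following the most confident classifier and adding the classifiers' scores are the classical max and sum rules [Kittler et al., 1998]. Their agreement for two binary classifiers is elementary, and we claim no novelty for it. What we add is the observation that the max rule identifies the perturbation type on this task, so that this agreement proves the trade-off theorem.

## 3 SEPARATING PERTURBATION TYPES BY CONFIDENCE

### 3.1 PROBLEM SETTING

**Data.** Throughout, $\sigma>0$ and
$$d\ge100,\qquad \alpha\ge10\sigma,\qquad k:=1/\sqrt d\le0.1 .$$
The label $y$ is uniform on $\{-1,+1\}$. Given $y$, the input $x=(x_0,\dots,x_d)$ has law $\mathcal N(y\mu,\sigma^2I)$, where
$$\mu=\alpha w,\qquad w=(1,k,\dots,k).$$
For $z\in\mathbb R^{d+1}$, put $z_M=k\sum_{i=1}^d z_i$. Given $y$, the variables $x_0$ and $x_M$ are independent with law $\mathcal N(y\alpha,\sigma^2)$. The standard (Bayes) classifier has score $w^\top z=z_0+z_M$.

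**Predictors.** As in the source, the $\ell_\infty$-robust and $\ell_1$-robust predictors have scores
$$M_\infty(z)=z_0,\qquad M_1(z)=z_M .$$
The predicted label is the sign of the score, and we count a zero score as an error. The source uses these weights in place of exact solutions of adversarial training. Appendix C shows that Theorem 2 holds for the exact solutions too.

**Gaussian tail.** Write $Q(t)=\mathbb P[\mathcal N(0,1)\ge t]$. The standard bound $Q(t)\le\frac12e^{-t^2/2}$ for $t\ge0$ gives
$$\mathbb P\big[\mathcal N(m,2\sigma^2)\le0\big]\le\tfrac12e^{-6.8^2/4}<5\cdot10^{-6}\qquad\text{whenever } m\ge0.68\alpha. \tag{1}$$

### 3.2 DECISION RULE AND SEPARABILITY

Our perturbation classifier names the type whose predictor is more confident:
$$C_{adv}(z)=\begin{cases}\infty,&|z_0|\ge|z_M|,\\ 1,&|z_0|<|z_M|.\end{cases}\tag{2}$$

For radii $\epsilon_1$ and $\epsilon_\infty$, consider the attacks
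$$\delta^{(1)}=-y\epsilon_1(1,0,\dots,0),\qquad \delta^{(\infty)}=-y\epsilon_\infty(1,\dots,1).$$
They attain equality in Hölder's inequality, so they are the optimal attacks on the standard classifier. For the same reason, each is optimal against the predictor specialized to the other norm.

**Theorem 1 (Separability).** *In the setting of Section 3.1, let $\alpha\le\epsilon_1\le\alpha+2\sigma$ and $\epsilon_\infty=\epsilon_1/\sqrt d$. For each $p\in\{1,\infty\}$ and either label,*
$$\mathbb P\big[C_{adv}(x+\delta^{(p)})\ne p\mid y\big]<10^{-5}.$$

The proof is in Appendix A.

## 4 ADVERSARIAL TRADE-OFF

**Perturbation size.** We now fix the radii of the original theorem,
$$\epsilon_1=\alpha+2\sigma\le1.2\alpha,\qquad \epsilon_\infty=k\epsilon_1\le0.12\alpha, \tag{3}$$
and let $\Delta=\{\delta:\|\delta\|_1\le\epsilon_1\text{ or }\|\delta\|_\infty\le\epsilon_\infty\}$.

**Pipeline.** A perturbation classifier $C:\mathbb R^{d+1}\to\{1,\infty\}$ defines the pipeline $f_C(z)=M_{C(z)}(z)$. The strongest adversary knows $x$, $y$ and both stages, and succeeds with probability
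$$P_e(C)=\mathbb P\big[\exists\,\delta\in\Delta:\ y f_C(x+\delta)\le0\big].$$

**Theorem 2 (Adversarial trade-off).** *In the setting of Section 3.1, with the radii (3), there is a perturbation classifier with $P_e<0.01$. In fact, the rule (2) satisfies*
$$P_e(C_{adv})<5\cdot10^{-6}.$$

Thus, outside an event of this probability, every allowed perturbation that fools one predictor is routed to the other, which answers correctly. The proof is in Appendix B.

**The original rule.** For $0\le s\le\epsilon_\infty$, define $C_s(z)=\infty$ if $\big||z_0|-\alpha\big|<\alpha/2+s$, and $C_s(z)=1$ otherwise. Equation (40) of the source is the case $s=\epsilon_\infty$.

**Proposition 3 (Band rules).** *In the setting of Theorem 2, for $0\le s\le\epsilon_\infty$,*
$$|P_e(C_s)-Q(t)|<10^{-3},\qquad\text{where } t=\frac{\alpha/2-s}{\sigma}-2 .$$

The proof is in Appendix D. There are three consequences.

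- At $\alpha=10\sigma$ and $d=100$, the original rule has $t=1.8$ and $Q(t)>0.035$, so $P_e>0.03$. The same holds at $\alpha=10.01\sigma$ and $d=101$, so making the assumptions strict does not help.
- If $\alpha\ge12\sigma$, the original rule has $t\ge2.6$, so $P_e<0.006$.
- The rule $C_0$ has $t\ge3$, so $P_e<0.003$ on the whole parameter range.

## 5 CONCLUSION

On this Gaussian task, routing by confidence identifies the perturbation type and reduces the robustness of the pipeline to that of one linear score. The proof also shows a limit of the task. That score is the standard Bayes score, which is already robust at the radii (3). The task therefore shows that two stages can be robust, but not that two stages are needed. We make no claim about the source's experiments on images.

## REFERENCES

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019. arXiv:1909.12272.

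F. Croce and M. Hein. Provable robustness against all adversarial $l_p$-perturbations for $p\ge1$. *ICLR*, 2020. arXiv:1905.11213.

I. Goodfellow, J. Shlens, and C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.

J. Kittler, M. Hatef, R. P. W. Duin, and J. Matas. On combining classifiers. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 20(3):226–239, 1998.

P. Maini, X. Chen, B. Li, and D. Song. Perturbation type categorization for multiple adversarial perturbation robustness. *UAI*, PMLR 180:1317–1327, 2022, with supplementary appendices.

F. Tramèr and D. Boneh. Adversarial training and robustness for multiple perturbations. *NeurIPS*, 2019. arXiv:1904.13000.

D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. *ICLR*, 2019.

## A ACCURACY OF THE PERTURBATION CLASSIFIER (THEOREM 1)

Since $C_{adv}(-z)=C_{adv}(z)$, we may take $y=1$. Put $z=x+\delta^{(p)}$.

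**p = 1.** The rule is correct if $z_M-z_0$ and $z_M+z_0$ are both positive. Their means are $\epsilon_1\ge\alpha$ and $2\alpha-\epsilon_1\ge0.8\alpha$.

**p = ∞.** The rule is correct if $z_0-z_M$ and $z_0+z_M$ are both positive. Their means are $(1-k)\epsilon_1\ge0.9\alpha$ and $2\alpha-(1+k)\epsilon_1\ge0.68\alpha$.

All four variables are Gaussian with variance $2\sigma^2$. In each case, (1) and a union bound give error below $10^{-5}$. ∎

**Note.** Theorem 1 of the source concerns the best test between these two attacks when the label is known, the attacks are equally likely, $\epsilon_1=\alpha$ and $\epsilon_\infty=k\alpha$. The two distributions have covariance $\sigma^2I$, and their means are at distance
$$D=\|\delta^{(1)}-\delta^{(\infty)}\|_2=\alpha\sqrt{1+(1-k)^2}.$$
The likelihood ratio test picks the nearer mean, so the least possible error is $Q(D/2\sigma)$. At $\alpha=10\sigma$ this exceeds $Q(5\sqrt2)>7\cdot10^{-13}$. Hence no test attains $10^{-24}$ for $\alpha/\sigma$ near 10. The discrepancy arises in the source's equation (21), which uses the unperturbed mean after the axes have been translated. The bound does hold for $\alpha\ge16\sigma$ and $d\ge100$, since then $D^2/(8\sigma^2)\ge57.92>24\ln10$.

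## B ROBUSTNESS OF THE PIPELINE (THEOREM 2)

We reduce the pipeline to a linear score, bound the adversary's effect on that score, and apply the tail bound. Write $f=f_{C_{adv}}$.

**Reduction to one score.** If $|a|\ge|b|$ and $a\le0$, then $a+b\le0$. By (2), $yf(z)$ is whichever of $yz_0$ and $yz_M$ is larger in absolute value. So for every $z$,
$$yf(z)\le0\quad\Longrightarrow\quad y\,w^\top z=yz_0+yz_M\le0. \tag{4}$$

**Effect of the adversary.** We have $\|w\|_\infty=1$ and $\|w\|_1=1+\sqrt d$. By Hölder's inequality and (3), every $\delta\in\Delta$ satisfies
$$|w^\top\delta|\le\max\{\epsilon_1,\ (1+\sqrt d)\epsilon_\infty\}=\epsilon_1+\epsilon_\infty\le1.32\alpha. \tag{5}$$

**Bound on the error.** By (4) and (5), a successful attack on $(x,y)$ can exist only if $y\,w^\top x-1.32\alpha\le0$. Since $y\,w^\top x=yx_0+yx_M\sim\mathcal N(2\alpha,2\sigma^2)$, inequality (1) gives
$$P_e(C_{adv})\le\mathbb P\big[\mathcal N(0.68\alpha,2\sigma^2)\le0\big]<5\cdot10^{-6}.\qquad∎$$

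**Note.** Inequality (5) is preserved by convex combinations, so the theorem also holds with $\Delta$ replaced by its convex hull.

## C EXACTLY TRAINED PREDICTORS

The proof of Theorem 2 is complete. Here we show that its conclusion is unchanged if the predictors solve the source's training problem exactly.

Let the training radii satisfy $\alpha\le\epsilon_1\le\alpha+2\sigma$ and $\epsilon_\infty=k\epsilon_1$. Adversarial training with the source's linear loss maximizes, over $\|v\|_2=1$,
$$J_p(v)=\mathbb E\min_{\|\delta\|_p\le\epsilon_p}y\,v^\top(x+\delta)=v^\top\mu-\epsilon_p\|v\|_q,\qquad \tfrac1p+\tfrac1q=1 .$$

**p = ∞.** Since $k\alpha\le\epsilon_\infty<\alpha$, we have $J_\infty(v)\le(\alpha-\epsilon_\infty)|v_0|\le\alpha-\epsilon_\infty$. Equality holds throughout exactly at $v=(1,0,\dots,0)$, which is $M_\infty$.

**p = 1.** Let $\mathbf 1$ be the all-ones vector and put $\tau=(\alpha+\alpha\sqrt d-\epsilon_1)/(d+1)$, so that $0<\tau<k\alpha$. The entries of $\mu-\tau\mathbf 1$ are positive and sum to $\epsilon_1$. Thus $v^\top(\mu-\tau\mathbf 1)\le\epsilon_1\|v\|_\infty$, and
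$$J_1(v)\le\tau\,v^\top\mathbf 1\le\tau\sqrt{d+1}.$$
Equality holds throughout exactly at $v=\mathbf 1/\sqrt{d+1}$, whose score is a positive multiple of $z_M+kz_0$.

Rule (2) consults this second predictor only when $|z_M|>|z_0|$, and there $z_M+kz_0$ has the sign of $z_M$. The exactly trained pipeline therefore makes the same prediction as $f$ at every input. ∎

## D ERROR OF THE BAND RULES (PROPOSITION 3)

By symmetry, take $y=1$. The rule $C_s$ selects $M_\infty$ exactly when $\alpha/2-s<|z_0|<3\alpha/2+s$. The event
$$E=\{x_0-\epsilon_1<-(\alpha/2-s)\}=\{x_0<\alpha-t\sigma\}$$
has probability $Q(t)$. We compare it with the event that an attack succeeds. Write $z=x+\delta$.

**Lower bound.** Suppose that $E$ holds and $x_0>0$. The attack $\delta^{(1)}$ gives $-1.2\alpha<z_0<-(\alpha/2-s)$. The rule selects $M_\infty$, which answers wrongly. Hence $P_e(C_s)\ge Q(t)-Q(10)>Q(t)-10^{-3}$.

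**Upper bound.** Suppose that $E$ fails, $|x_0-\alpha|<0.38\alpha$ and $x_M>0.12\alpha$.

- Any $\ell_\infty$ attack leaves $|z_0-\alpha|<\alpha/2$. So $M_\infty$ is selected and is correct.
- Any $\ell_1$ attack leaves $z_M\ge x_M-k\epsilon_1>0$, so $M_1$ is correct. It also leaves $z_0\ge-(\alpha/2-s)$, so $M_\infty$ can be selected only when $z_0>0$, and is then correct.

No attack succeeds on such an input. A union bound gives
$$P_e(C_s)\le Q(t)+2Q(3.8)+Q(8.8)<Q(t)+10^{-3}.\qquad∎$$
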